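# Sharp Convergence Rates of Emphatic Temporal Difference Methods With and Without Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic Temporal Difference (ETD) methods stabilize off-policy learning with a followon trace whose variance can be infinite. Existing finite sample analyses therefore truncate or restart the trace and project the weights. We show that none of these modifications is needed. Every prediction problem has a critical exponent $p_*>1$, defined by a spectral radius. For every $p\in(1,2]$ below $p_*$, we give a finite sample error bound of order $t^{-(1-1/p)}$ for the original ETD($\lambda$). On nondegenerate problems with $p_*\le2$, we determine the exact almost sure exponent, and for $p_*<2$ we show that the Robbins–Monro conditions do not ensure convergence. Our bounds hold for every truncation length, and a logarithmic length attains the minimax mean squared error when the policy mismatch is large. The upper bounds extend to control, including control with the untruncated trace.

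## 1. Introduction

A Reinforcement Learning (RL) agent often has to evaluate one policy from data generated by another. When such *off-policy* data meet *function approximation* and *bootstrapping*, Temporal Difference (TD) learning can diverge (Baird, 1995). ETD($\lambda$) (Sutton et al., 2016) prevents this by weighting each update with a *followon trace*, a discounted sum of products of importance sampling ratios. Yu (2015) proves that it converges almost surely.

Because the trace can have infinite variance, convergence rates have been obtained only for modified algorithms. Zhang and Whiteson (2022) truncate the trace after $n$ steps and project the weights. Their main theorems give a mean squared error of $O(\ln^3t/t)$, in prediction and in control, relative to a fixed point that depends on $n$ and with constants exponential in $n$. Guan et al. (2022) restart the trace periodically and obtain a polynomial rate to the fixed point of ETD($\lambda$) itself. Two problems remain.

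1. To our knowledge, there is no finite sample analysis of the original ETD($\lambda$). For Emphatic Expected SARSA with the untruncated trace, even convergence is unknown.
2. There are no matching lower bounds, so it is unclear whether the slow known rates come from the analysis, the algorithms, or the problem.

In this paper, we resolve both by measuring the error in a moment of order $p\in(1,2]$ that the trace does possess. First, we give a finite sample analysis of ETD($\lambda$) for every truncation length $n\le\infty$, including the original algorithm without projection (Theorem 2). Second, we find its exact almost sure exponent in the infinite variance regime (Theorem 3). Third, we determine the minimax rate for estimating its fixed point, which is strictly faster than the rate of Guan et al. (Theorem 4). Fourth, we extend the upper bounds to control (Theorem 7). For finite $n$, Theorems 2 and 7 remove the factor $\ln^3t$ from the results of Zhang and Whiteson.

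## 2. Background

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|M\|_\infty$ for the largest absolute row sum of $M$, and $\operatorname{spr}(M)$ for its spectral radius. The closed ball of radius $R$ around the origin is $B_R$, and $\Pi_R$ is the projection onto it. The case $R=\infty$ means no projection. We set $a_+\doteq\max\{a,0\}$ and $\gamma^\infty\doteq0$.

Consider a Markov Decision Process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, kernel $P(s'|s,a)$, reward $r(s,a)$, discount $\gamma\in(0,1)$, and any initial distribution. Let $\xi_t\doteq S_t$ in prediction and $\xi_t\doteq(S_t,A_t)$ in control. We are given features $x(\xi)\in\mathbb R^K$, which form the rows of $X$, and an interest function $i(\xi)>0$. After rescaling, $\|x\|$, $|r|$, and $i$ are at most 1. We abbreviate $x_t\doteq x(\xi_t)$.

Let $\rho_t$ be the importance sampling ratio of the step from $\xi_t$ to $\xi_{t+1}$, specified below. We split the traces according to the age $j$ of each contribution. For $\lambda\in[0,1]$ and $0\le j\le t$, let

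$$
\begin{aligned}
Y_{t,0}&\doteq i(\xi_t),& Y_{t+1,j+1}&\doteq\gamma\rho_tY_{t,j},\\
y_{t,0}&\doteq x_t,& y_{t+1,j+1}&\doteq\lambda y_{t,j}+(1-\lambda)x_{t+1}.
\end{aligned}
$$

The followon and eligibility traces of length $n\in\{0,1,\dots,\infty\}$ are

$$
F_{t,n}\doteq\sum_{j=0}^{\min\{n,t\}}Y_{t,j},\qquad e_{t,n}\doteq\sum_{j=0}^{\min\{n,t\}}Y_{t,j}\,y_{t,j}.
$$

For $n=\infty$, these satisfy the usual recursions

$$
F_{t+1,\infty}=i(\xi_{t+1})+\gamma\rho_tF_{t,\infty},\qquad e_{t+1,\infty}=\gamma\lambda\rho_te_{t,\infty}+\big(\lambda i(\xi_{t+1})+(1-\lambda)F_{t+1,\infty}\big)x_{t+1}.
$$

Each $y_{t,j}$ is a convex combination of features, so $\|e_{t,n}\|\le F_{t,n}$. All algorithms below have the form

$$
w_{t+1}\doteq\Pi_R(w_t+\alpha_tG_t),\tag{1}
$$

with $1\le R\le\infty$, a deterministic $w_0\in B_R$, and deterministic learning rates $\alpha_t>0$.

### 2.1 Prediction

The behavior policy $\mu$ and the target policy $\pi$ are fixed, $A_t\sim\mu(\cdot|S_t)$, and

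$$
\rho_t\doteq\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \delta_t(w)\doteq r(S_t,A_t)+\gamma x_{t+1}^\top w-x_t^\top w,\qquad G_t\doteq\rho_t\delta_t(w_t)e_{t,n}.
$$

With $n=R=\infty$, (1) is ETD($\lambda$). With $\lambda=0$ and $n<\infty$, it is the Truncated Emphatic TD of Zhang and Whiteson (2022).

### 2.2 Control

The policies $\mu_w$ and $\pi_w$ depend on the weights, $A_{t+1}\sim\mu_{w_t}(\cdot|S_{t+1})$, and

$$
\rho_t\doteq\frac{\pi_{w_t}(A_{t+1}|S_{t+1})}{\mu_{w_t}(A_{t+1}|S_{t+1})},\qquad G_t\doteq\Big(r(S_t,A_t)+\gamma\sum_a\pi_{w_t}(a|S_{t+1})x(S_{t+1},a)^\top w_t-x_t^\top w_t\Big)e_{t,n}.
$$

We call this algorithm Emphatic Expected SARSA. Algorithms 3 and 4 of Zhang and Whiteson (2022) are the case $\lambda=0$, $n<\infty$, except that they evaluate the ratios at slightly later weights. We cover them as well.

The two settings share one structure, with $\mu_w\equiv\mu$ and $\pi_w\equiv\pi$ in prediction. Let $P_{\mu_w}$ and $P_{\pi_w}$ be the transition matrices of $\xi$ under the two policies, and let $d_w$ be the invariant distribution of $P_{\mu_w}$. Let $\bar\delta_w\doteq r+(\gamma P_{\pi_w}-I)Xw$, where in prediction $r$ is averaged over $\pi$. If $\mathbb E_t$ denotes expectation given the history up to $\xi_t$, then for every function $\phi$,

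$$
\mathbb E_t\phi(\xi_{t+1})=(P_{\mu_{w_t}}\phi)(\xi_t),\qquad \mathbb E_t[\rho_t\phi(\xi_{t+1})]=(P_{\pi_{w_t}}\phi)(\xi_t),\qquad \mathbb E_tG_t=\bar\delta_{w_t}(\xi_t)e_{t,n}.\tag{2}
$$

The expected update is

$$
h_n(w)\doteq\mathbb E\Big[i(\xi_0)\sum_{l=0}^n\gamma^l\bar\delta_w(\xi_l)\,y_{l,l}\Big],\qquad\text{where }\xi_0\sim d_w,\ \ \xi_{l+1}\sim P_{\pi_w}(\xi_l,\cdot).\tag{3}
$$

We measure mixing by

$$
\tau\doteq\sup_w\|N_w\|_\infty,\qquad N_w\doteq(I-P_{\mu_w}+\mathbf 1d_w^\top)^{-1}.
$$

## 3. Open Problems in the Analysis of Emphatic TD Methods

Let $\rho_{\max}>1$ be an upper bound on the ratios, and define

$$
\zeta\doteq\frac{\ln(1/\gamma)}{\ln\rho_{\max}}.
$$

The first problem is the dependence on truncation. Theorems 5 and 12 of Zhang and Whiteson (2022) bound each update by a multiple of $(n+1)\rho_{\max}^n$, so they give nothing as $n\to\infty$. Results for $n=\infty$ are qualitative. Yu (2015) and S. D. Liu et al. (2025) prove almost sure convergence in prediction for learning rates of order $1/t$. The latter work could admit slower decay if a law of the iterated logarithm held for the traces, and it leaves that question open.

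The second problem is optimality. The best rates we know to the fixed point of ETD($\lambda$) are those of PER-ETD (Guan et al., 2022, Theorems 1 and 2). When $\gamma^2\rho_{\max}>1$, that is, $\zeta<1/2$, its mean squared error after $T$ updates is $O(T^{-a})$ for $\lambda=0$ and $O(T^{-a_\lambda})$ in general, where

$$
a=\frac1{1+\log_{1/\chi}(\gamma^2\rho_{\max})}\le\frac\zeta{1-\zeta},\qquad a_\lambda=\frac1{1+\log_{1/\chi}\rho_{\max}}\le\frac\zeta{1+\zeta}.\tag{4}
$$

Here $\chi\in[\gamma,1)$ depends on the mixing rate. We will show that the optimal exponent is $2\zeta$, which exceeds both bounds in (4).

## 4. Prediction: Emphatic TD with Any Truncation Length

**Assumption 4.1.** The chain $P_\mu$ is ergodic, $\pi(a|s)>0$ implies $\mu(a|s)>0$, and the columns of $X$ are linearly independent.

For fixed policies, $h_n(w)=\bar A_nw+\bar b_n$ is affine. Let $f_n\doteq\sum_{j=0}^n\gamma^j(P_\pi^\top)^j\operatorname{diag}(d)\,i$, where $d$ is the invariant distribution of $P_\mu$. For $\lambda=0$, (3) gives $\bar A_n=X^\top\operatorname{diag}(f_n)(\gamma P_\pi-I)X$. For $n=\infty$, grouping the terms of (3) by the feature $x_k$ they contain gives

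$$
\bar A_\infty=X^\top\operatorname{diag}\big(\lambda f_0+(1-\lambda)f_\infty\big)(I-\gamma\lambda P_\pi)^{-1}(\gamma P_\pi-I)X.
$$

This matrix is negative definite whenever $P_\pi$ is stochastic, $f_0>0$, and $X$ has full column rank (Sutton et al., 2016). Fix $\eta>0$ such that $u^\top\bar A_\infty u\le-\eta\|u\|^2$ for all $u$. Let $w_*\doteq-\bar A_\infty^{-1}\bar b_\infty$ be the fixed point of ETD($\lambda$).

By (3), $\|h_n(w)-h_\infty(w)\|\le3R\gamma^{n+1}/(1-\gamma)$ on $B_R$ for finite $R$. Hence, on $B_R$,

$$
\langle w-w_*,h_n(w)\rangle\le-\eta\|w-w_*\|\big(\|w-w_*\|-\epsilon_n\big),\qquad\epsilon_n\doteq\frac{3R\gamma^{n+1}}{\eta(1-\gamma)}.\tag{5}
$$

We next quantify the tails of the trace. For $p\ge1$, define

$$
Q_p(s,s')\doteq\gamma^p\sum_{a:\,\mu(a|s)>0}\frac{\pi(a|s)^p}{\mu(a|s)^{p-1}}P(s'|s,a),\qquad\sigma_{p,n}\doteq\sum_{j=0}^{n+1}\|Q_p^j\|_\infty^{1/p}.
$$

The *critical exponent* is $p_*\doteq\sup\{p\ge1:\operatorname{spr}(Q_p)<1\}$.

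**Lemma 1.** *Let Assumption 4.1 hold. Then $p_*\in(1,\infty]$, and:*

*(i) $(\mathbb EF_{t,n+1}^p)^{1/p}\le\sigma_{p,n}$ for all $t$.*

*(ii) $\sigma_{p,\infty}<\infty$ for $1\le p<p_*$, and $\operatorname{spr}(Q_p)>1$ for $p>p_*$.*

*(iii) $\|Q_p\|_\infty\le\gamma^p\rho_{\max}^{p-1}$, and therefore $1-1/p_*\ge\min\{\zeta,1\}$.*

Section B.1 contains the proof. The trace thus always has a bounded moment of some order above 1, and this suffices for a finite sample analysis.

**Assumption 4.2.** There is a $\kappa<2\eta$ such that $0\le1/\alpha_{t+1}-1/\alpha_t\le\kappa$ for all $t$.

This allows constant learning rates, as well as $\alpha_t=\alpha/(t+t_0)$ with $\alpha>1/(2\eta)$.

**Theorem 2.** *Let Assumptions 4.1 and 4.2 hold, and let $p\in(1,2]$. There is a constant $C$, depending only on $\gamma,\tau,\eta,\kappa$ and an upper bound on $\alpha_0$, for which the following statements hold.*

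*(i) If $\|w_*\|\le R<\infty$, then for all $n\le\infty$ and $t\ge0$,*

$$
\mathbb E\big(\|w_t-w_*\|-\epsilon_n\big)_+^p\le3\|w_0-w_*\|^p\,e^{-p\eta\sum_{k<t}\alpha_k}+CR^p\sigma_{p,n}^p\,\alpha_t^{p-1}.\tag{6}
$$

*(ii) Let $n=R=\infty$ and $R_0\doteq\max\{1,\,2\|w_*\|+2\|w_0-w_*\|\}$. The event $\mathcal E\doteq\{\sup_t\|w_t\|\le R_0\}$ satisfies*

$$
\Pr(\mathcal E)\ge1-C\sigma_{p,n}^p\sum_{k=0}^\infty\alpha_k^p,\tag{7}
$$

*and $\mathbb E[\|w_t-w_*\|^p\mathbf 1_{\mathcal E}]$ is at most the right side of (6) with $R_0$ in place of $R$.*

*(iii) If $n<\infty$ and $\bar A_n$ is negative definite, both statements also hold for that $n$ with $\epsilon_n$ replaced by $0$ and with $w_*,\eta$ defined from $\bar A_n,\bar b_n$.*

Section B.3 contains the proof. Assumption 4.2 gives $\alpha_0/\alpha_t\le e^{\kappa\sum_{k<t}\alpha_k}$, so the exponential in (6) is at most $(\alpha_t/\alpha_0)^{p-1}$. For $\alpha_t=\alpha/(t+t_0)$ and $p<p_*$, the right side of (6) is therefore $O(t^{-(p-1)})$ *uniformly in $n$ and $\lambda$*. The failure probability in (7) is then $O(t_0^{-(p-1)})$. For finite $n$ we may always take $p=2$, and part (iii) gives a mean squared error of $O(1/t)$.

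The proof rests on an explicit solution of the Poisson equation, which grows only linearly in the trace $F$. The gradient of $\|\cdot\|^p$ is Hölder continuous of order $p-1$. Markovian dependence therefore costs $\alpha_tF\cdot(\alpha_tF)^{p-1}$ per step, which is integrable as soon as $F^p$ is.

The event $\mathcal E$ cannot be dropped. Take one state, $x=i=1$, $r=0$, and $w_0\ne0$. Let $\pi$ always choose an action that $\mu$ chooses with probability $1/\rho$, where $\gamma\rho>1$. With probability $\rho^{-t}$ this action is taken $t$ times in a row. In that case $F_{k,\infty}\ge(\gamma\rho)^k$ and $w_t=w_0\prod_{k<t}(1-(1-\gamma)\rho\alpha_kF_{k,\infty})$. For polynomially decaying learning rates, the product grows like $e^{ct^2}$ in absolute value unless a factor vanishes. Every positive moment of $|w_t|$ then diverges.

Individual sample paths behave much better. The lower bound on their error requires that the noise not vanish at $w_*$.

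**Assumption 4.3.** (a) The convex hull of the features excludes 0, or $\lambda=0$ and no feature is 0. (b) From every state, $\pi$ leads with positive probability to a transition $(s,a,s')$ with $r(s,a)+\gamma x(s')^\top w_*\ne x(s)^\top w_*$.

Part (a) holds whenever the features include a bias unit.

**Theorem 3.** *Let Assumption 4.1 hold and let $n=R=\infty$. Let $\alpha_t=\alpha/(t+t_0)^\beta$ with $\alpha,t_0>0$ and $\beta\in(0,1]$, where $\alpha>1/(2\eta)$ if $\beta=1$.*

*(i) If $\beta>1/\min\{p_*,2\}$, then almost surely*

$$
\limsup_{t\to\infty}\frac{\ln\|w_t-w_*\|}{\ln t}\le\frac1{\min\{p_*,2\}}-\beta.\tag{8}
$$

*(ii) Let Assumption 4.3 also hold, and let $p_*\le2$. If $\beta>1/p_*$, then (8) is almost surely an equality. If $\beta<1/p_*$, then almost surely $w_t$ does not converge to $w_*$.*

Sections B.3 and B.4 contain the proof. When $p_*<2$, every $\beta\in(1/2,1/p_*)$ satisfies $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, yet ETD($\lambda$) fails to converge to $w_*$. One example has a single state, $x=1$, $\gamma=0.9$, two actions with distinct rewards, $\pi=(0.5,0.5)$, and $\mu=(0.1,0.9)$, so that $Q_2=2.25$.

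When $p_*<2$, the proof also shows that $\|\rho_t\delta_t(w_*)e_{t,\infty}\|\ge ct^{1/p}$ infinitely often for each $p\in(p_*,2)$. The partial sums of these terms cannot be $O(\sqrt{t\ln\ln t})$. The law of the iterated logarithm asked about by S. D. Liu et al. (2025) is therefore false in general.

We now ask whether another algorithm could do better. Fix $\lambda$, $\gamma$, $\rho_{\max}$, $\eta\in(0,1]$, $R\in[1,\infty)$, and $\tau_0\ge1+2\rho_{\max}/(\rho_{\max}-1)$. Let $\mathcal M$ be the class of problems that satisfy Assumption 4.1 with these values of $\gamma,\rho_{\max},\eta$, and that have $\|w_*\|\le R$ and $\tau\le\tau_0$.

**Theorem 4.** *Let $\gamma^2\rho_{\max}>1$. There is a $C$, depending only on the parameters of $\mathcal M$, such that for all $T\ge2$,*

$$
\frac{\gamma^2}2(2T)^{-2\zeta}\le\inf_{\hat w}\sup_{\mathcal M}\mathbb E\|\hat w-w_*\|^2\le CT^{-2\zeta}.
$$

*The infimum is over all estimators based on $T$ transitions, even those that know everything except the reward function. The upper bound is attained by $w_T$ in (1) with $n=\lceil\ln T/\ln\rho_{\max}\rceil$ and $\alpha_t=1/(\eta(t+1))$.*

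Section B.5 contains the proof. A mean squared error of $\varepsilon$ thus takes $\Theta(\varepsilon^{-1/(2\zeta)})$ transitions, whereas (4) guarantees at best $\varepsilon^{-(1/\zeta-1)}$. For small $\zeta$, the former is about the square root of the latter. The lower bound is a worst case statement, and its hard instances have $O(\ln T)$ states. When $\gamma^2\rho_{\max}<1$, Theorem 2 with $p=2$ and $n=\infty$ gives $O(1/T)$ for every $\lambda$.

The exponent $2\zeta$ can be pessimistic on a given problem. The untruncated trace adapts to the problem without knowledge of $\rho_{\max}$ or $p_*$.

**Corollary 5.** *Let Assumption 4.1 hold and let $\|w_*\|\le R<\infty$. Run (1) with $n=\infty$ and $\alpha_t=1/(\eta(t+1))$ afresh on each of three consecutive segments of $T$ transitions. The coordinatewise median $\hat w$ of the three outputs satisfies*

$$
\mathbb E\|\hat w-w_*\|^2=O\big(T^{-2(1-1/p)}\big)\qquad\text{for every }p\in(1,2]\text{ with }p<p_*.
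$$

Section B.6 contains the proof.

## 5. Control: Emphatic Expected SARSA with Any Truncation Length

Let $\Lambda_M$ and $\Lambda_\Pi$ be compact sets of policies containing all $\mu_w$ and all $\pi_w$, respectively. Define

$$
D(w,w')\doteq\max_s\sum_a\big(|\pi_w(a|s)-\pi_{w'}(a|s)|+|\mu_w(a|s)-\mu_{w'}(a|s)|\big).
$$

**Assumption 5.1.** Every policy in $\Lambda_M$ induces an ergodic chain and gives every action positive probability.

**Assumption 5.2.** There is an $L$ such that $D(w,w')\le L\|w-w'\|$ for all $w,w'$.

**Assumption 5.3.** There are $w_*\in B_R$ and $\eta>0$ such that $\langle w-w_*,h_n(w)\rangle\le-\eta\|w-w_*\|^2$ on $B_R$.

For finite $n$ and $\lambda=0$, Zhang and Whiteson (2022) derive this inequality from their conditions on the Lipschitz constants, in the proofs of their Theorems 10 and 12. Assumption 5.3 is therefore no stronger than their hypotheses. Conditions of the same kind suffice without truncation.

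**Lemma 6.** *Let Assumptions 5.1 and 5.2 hold, and let $X$ have full column rank. There are $n_0<\infty$ and $L_0,\eta>0$, depending only on the MDP, $X$, $i$, $\lambda$, $\Lambda_M$, and $\Lambda_\Pi$, with the following property. If $L\le L_0$ and $n_0\le n\le\infty$, then $h_n$ has a zero $w_*$ for which Assumption 5.3 holds with $R=\infty$.*

Section B.7 contains the proof. Since the policies now change over time, we redefine

$$
\sigma_{p,n}\doteq\sum_{j=0}^{n+1}\omega_p^{j/p},\qquad\omega_p\doteq\gamma^p\sup_{w,s}\sum_a\frac{\pi_w(a|s)^p}{\mu_w(a|s)^{p-1}}\le\gamma^p\rho_{\max}^{p-1}.
$$

Compactness makes $\rho_{\max}$ and $\tau$ finite. In particular, $\sigma_{p,\infty}<\infty$ for all $p>1$ close enough to 1. We also need

$$
\ell_R\doteq\sup_{w\ne w'\in B_R}\frac{(1+\|w\|)D(w,w')}{\|w-w'\|}\le L(1+R).
$$

In prediction, $\ell_R=0$. In control, $\ell_\infty<\infty$ if, for example, the policies are Lipschitz functions of $w/\max\{1,\|w\|\}$, in the spirit of the tamed Gibbs policies of Meyn (2024).

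**Theorem 7.** *Let Assumptions 5.1–5.3 hold. Let $n\le\infty$ and $p\in(1,2]$ satisfy $\sigma_{p,n}<\infty$.*

*(i) If $R<\infty$ and Assumption 4.2 holds, then (6) holds with $\epsilon_n$ replaced by $0$. The constant $C$ now also depends on $\ell_R$.*

*(ii) If $R=\infty$ and Assumption 4.2 holds, then the conclusions of Theorem 2(ii) hold for this $n$. The constant $C$ now also depends on $\ell_{R_0}$.*

*(iii) If $\ell_R<\infty$ and the learning rates are those of Theorem 3 with $\beta>1/p$, then almost surely*

$$
\limsup_{t\to\infty}\frac{\ln\|w_t-w_*\|}{\ln t}\le\frac1p-\beta.
$$

*(iv) For $n<\infty$ and $p=2$, part (i) holds for Algorithm 4 of Zhang and Whiteson (2022), and part (ii) holds for their Algorithm 3, with problem dependent constants that may depend on $n$.*

Section B.3 contains the proof. Theorem 12 of Zhang and Whiteson uses $\alpha_t=1/(2\alpha'(t+1))$ with $\alpha'<\eta$, which satisfies Assumption 4.2. Part (iv) thus improves their $O(\ln^3t/t)$ to $O(1/t)$ for the same algorithm and learning rates. Parts (i)–(iii) remove the need for truncation.

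## 6. Related Work

The closest works are Zhang and Whiteson (2022) and Guan et al. (2022). The idea of a trace length logarithmic in the sample size is due to the latter. Yu (2016) studies weak convergence of constrained ETD with constant and slowly decaying learning rates. Hallak et al. (2016) bound the variance of the trace through a matrix that is essentially $Q_2$. The exponent $p_*$ is a Markovian version of the tail index of random affine recursions (Kesten, 1973; Goldie, 1991), although our proofs do not use that theory.

Poisson equations are a classical tool for Markovian noise (Benveniste et al., 1990). Haque and Maguluri (2025) use them for unbounded noise with finite variance, and Agrawal et al. (2026) study concentration under heavy-tailed Markovian noise. X. Liu et al. (2026) add a Poisson correction to a smooth Lyapunov function to obtain almost sure rates, and our function $W_t$ in Appendix A has that form. Their theorem needs uniformly bounded noise coefficients. It yields $O(1/t)$ in prediction for a fixed finite $n$, but it does not apply to $n=\infty$. For linear recursions, almost sure rates can also be reduced to rates in the law of large numbers (Chong et al., 1999; Tadić, 2004).

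Moments of order $p<2$ are standard for noise with infinite variance. Wang et al. (2021) and Chandak et al. (2026) obtain rates in such moments. Nguyen et al. (2026) use the Hölder smoothness of $\|\cdot\|^p$ and identify the threshold $\beta>1/p$, with a worst case counterexample. These results concern independent or martingale difference noise with controlled conditional moments. The noise of ETD is not a martingale difference, and its conditional moments are unbounded.

Hu and Wager (2023) prove a minimax rate of a similar shape to Theorem 4 for average reward evaluation in partially observed MDPs, also attained by importance weighting over a partial history. Corollary 5 adapts the median device of Nemirovski and Yudin (1983).

## 7. Conclusion

We gave finite sample bounds for emphatic TD methods with any truncation length, together with matching lower bounds in prediction. Several questions remain. Theorem 3 does not settle the boundary $\beta=1/p_*$, and we do not claim that (8) is tight when $p_*>2$. In control, we still need Assumption 5.3, and almost sure convergence without projection needs $\ell_\infty<\infty$. We have not optimized the dependence of the constants on $\gamma$, $\tau$, and $\eta$.

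## Appendix A. A Stochastic Approximation Result for Heavy-Tailed Markovian Noise

Let $p\in(1,2]$ and $1\le R<\infty$. Consider (1) on a filtration $\{\mathcal F_t\}$, where $w_0\in B_R$ is $\mathcal F_0$-measurable and $G_t$ is $\mathcal F_{t+1}$-measurable. Write $\mathbb E_t\doteq\mathbb E[\,\cdot\,|\mathcal F_t]$.

**Assumption A.1.** There are a function $h$, a point $w_*\in B_R$, and constants $\eta>0$ and $\epsilon\ge0$ such that $\langle w-w_*,h(w)\rangle\le-\eta\|w-w_*\|(\|w-w_*\|-\epsilon)$ on $B_R$.

**Assumption A.2.** There are $\mathcal F_t$-measurable random functions $\nu_t:B_R\to\mathbb R^K$ and random variables $Z_t\ge1$ with $\mathbb EZ_t^p<\infty$ such that, for $k\in\{t,t+1\}$ and $w,w'\in B_R$,

$$
\|G_t\|\le RZ_t,\qquad\|\nu_k(w)\|\le RZ_t,\qquad\|\nu_k(w)-\nu_k(w')\|\le Z_t\|w-w'\|,
$$

$$
\big\|\mathbb E_t[G_t+\nu_{t+1}(w_t)]-h(w_t)-\nu_t(w_t)\big\|\le R\alpha_t\mathbb E_tZ_t.\tag{9}
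$$

**Theorem 8.** *Let Assumptions 4.2, A.1, and A.2 hold, and let $V_t\doteq(\|w_t-w_*\|-\epsilon)_+^p$. There is a $C$, depending only on $\eta$, $\kappa$, and a number $\bar\alpha\ge\max\{1,\alpha_0\}$, such that*

$$
\mathbb EV_t\le3e^{-p\eta\sum_{k<t}\alpha_k}\,\mathbb EV_0+CR^p\alpha_t^{p-1}\sup_k\mathbb EZ_k^p.\tag{10}
$$

*Moreover, for all $\theta\in[0,p-1]$ and $M>0$,*

$$
\Pr\Big(\sup_t\alpha_t^{-\theta}V_t\ge M\Big)\le\frac1M\Big(3\alpha_0^{-\theta}\,\mathbb EV_0+CR^p\sum_{t=0}^\infty\alpha_t^{p-\theta}\,\mathbb EZ_t^p\Big).\tag{11}
$$

**Proof.** *Step 1: smoothness.* Let $\varphi(v)\doteq\|v\|^{p-2}v$ and $\varphi(0)\doteq0$. Take vectors $v,v'$ with norms $a,b$, and let $c$ be the cosine of the angle between them. Since $\|v-v'\|^2=(a-b)^2+2ab(1-c)$,

$$
\|\varphi(v)-\varphi(v')\|^2=(a^{p-1}-b^{p-1})^2+\big(2ab(1-c)\big)^{p-1}\big(2(1-c)\big)^{2-p}\le5\|v-v'\|^{2(p-1)}.
$$

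The function $V(u)\doteq(\|u\|-\epsilon)_+^p$ has gradient $p\,\varphi(u-\Pi_\epsilon u)$, and $u\mapsto u-\Pi_\epsilon u$ is nonexpansive. Hence

$$
\|\nabla V(u)-\nabla V(u')\|\le3p\|u-u'\|^{p-1},\qquad V(u+v)\le V(u)+\langle\nabla V(u),v\rangle+3\|v\|^p,\tag{12}
$$

where the second inequality follows by integrating the first.

*Step 2: a corrected Lyapunov function.* Let $g_t\doteq\nabla V(w_t-w_*)$, so that $\|g_t\|=pV_t^{1-1/p}\le4R^{p-1}$. Define

$$
W_t\doteq V_t+\alpha_t\langle g_t,\nu_t(w_t)\rangle+2\alpha_t^p\|\nu_t(w_t)\|^p.
$$

Young's inequality gives $pa^{p-1}b\le a^p/2+2b^p$ for $a,b\ge0$. Therefore

$$
\tfrac12V_t\le W_t\le\tfrac32V_t+4(\alpha_tRZ_t)^p.\tag{13}
$$

*Step 3: the drift.* Write $E_t\doteq(\alpha_tRZ_t)^p$, and note that $\alpha_t^2R^pZ_t\le\bar\alpha E_t$. The projection does not increase the distance to $w_*$, so (12) gives

$$
V_{t+1}\le V_t+\alpha_t\langle g_t,G_t\rangle+3E_t.
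$$

For the correction term, we have

$$
\begin{aligned}
&\alpha_{t+1}\langle g_{t+1},\nu_{t+1}(w_{t+1})\rangle-\alpha_t\langle g_t,\nu_{t+1}(w_t)\rangle\\
&\quad=(\alpha_{t+1}-\alpha_t)\langle g_{t+1},\nu_{t+1}(w_{t+1})\rangle+\alpha_t\langle g_{t+1}-g_t,\nu_{t+1}(w_{t+1})\rangle+\alpha_t\langle g_t,\nu_{t+1}(w_{t+1})-\nu_{t+1}(w_t)\rangle.
\end{aligned}
$$

The first term on the right is at most $4\kappa\bar\alpha E_t$, because $\alpha_t-\alpha_{t+1}\le\kappa\alpha_t^2$. The second is at most $6E_t$ by (12). The third is at most $8E_t$, because

$$
\|w_{t+1}-w_t\|\le R\min\{\alpha_tZ_t,2\}\le2R(\alpha_tZ_t)^{p-1}.
$$

The last term of $W_{t+1}$ is at most $2E_t$. Altogether,

$$
W_{t+1}\le V_t+\alpha_t\langle g_t,G_t+\nu_{t+1}(w_t)\rangle+(19+4\kappa\bar\alpha)E_t.
$$

Assumption A.1 gives $\langle g_t,h(w_t)\rangle\le-p\eta V_t$. Let $c_t\doteq(1-p\eta\alpha_t)_+$. Taking $\mathbb E_t$ and using (9),

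$$
\mathbb E_tW_{t+1}\le c_tV_t+\alpha_t\langle g_t,\nu_t(w_t)\rangle+(19+4\kappa\bar\alpha+4\bar\alpha)\,\mathbb E_t[E_t].
$$

Since $1-c_t\le2\eta\alpha_t$, we have $(1-c_t)\alpha_t|\langle g_t,\nu_t(w_t)\rangle|\le8\eta\bar\alpha\,\mathbb E_t[E_t]$. With $C_1\doteq19+(4\kappa+4+8\eta)\bar\alpha$, we conclude that

$$
\mathbb E_tW_{t+1}\le c_tW_t+C_1R^p\alpha_t^p\,\mathbb E_tZ_t^p.\tag{14}
$$

*Step 4: solving the recursion.* Let $\Delta\doteq\min\{\eta,\ 2\eta-\kappa,\ 1/(\bar\alpha(1+\kappa\bar\alpha))\}$. Then

$$
(\alpha_{t+1}/\alpha_t)^{p-1}\ge(1+\kappa\alpha_t)^{-(p-1)}\ge c_t+\Delta\alpha_t.\tag{15}
$$

If $c_t>0$, the second inequality follows from $(1+a)^{-(p-1)}\ge1-(p-1)a$ and $p\eta-(p-1)\kappa\ge\min\{\eta,2\eta-\kappa\}$. If $c_t=0$, it follows from $\alpha_t\le\bar\alpha$.

Set $B\doteq\max\{C_1/\Delta,4\bar\alpha\}R^p\sup_k\mathbb EZ_k^p$. Induction with (13)–(15) gives

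$$
\mathbb EW_t\le\tfrac32\,\mathbb EV_0\prod_{k<t}c_k+B\alpha_t^{p-1}.
$$

Together with $V_t\le2W_t$, this proves (10).

By (15), $\alpha_{t+1}^{-\theta}c_t\le\alpha_t^{-\theta}$. Also, $\alpha_{t+1}^{-\theta}\le(1+\kappa\bar\alpha)\alpha_t^{-\theta}$. If the series in (11) is finite, (14) then shows that

$$
\alpha_t^{-\theta}W_t+(1+\kappa\bar\alpha)C_1R^p\sum_{k\ge t}\alpha_k^{p-\theta}\,\mathbb E_tZ_k^p
$$

is a nonnegative supermartingale. Ville's maximal inequality and (13) give (11). ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

The Markov property gives

$$
Q_p^j(s,s')=\mathbb E\big[(\gamma^j\rho_0\cdots\rho_{j-1})^p\,\mathbf 1\{S_j=s'\}\,\big|\,S_0=s\big].\tag{16}
$$

Thus $\mathbb EY_{t,j}^p\le\|Q_p^j\|_\infty$, and Minkowski's inequality proves (i).

By (16) and Hölder's inequality, $p\mapsto\ln\|Q_p^j\|_\infty$ is convex. By Jensen's inequality, it is at least $jp\ln\gamma$. Hence

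$$
\psi(p)\doteq\ln\operatorname{spr}(Q_p)=\lim_{j\to\infty}j^{-1}\ln\|Q_p^j\|_\infty
$$

is finite and convex. It is continuous because the spectral radius is continuous. Since $Q_1=\gamma P_\pi$, we have $\psi(1)=\ln\gamma<0$. It follows that $p_*>1$, that $\psi<0$ on $[1,p_*)$, and that $\psi>0$ on $(p_*,\infty)$. Where $\psi<0$, the series $\sigma_{p,\infty}$ converges by the root test. This proves (ii).

Each row sum of $Q_p$ equals $\gamma^p\sum_a\pi(a|s)(\pi(a|s)/\mu(a|s))^{p-1}\le\gamma^p\rho_{\max}^{p-1}$. This bound is below 1 when $1-1/p<\zeta$, which proves (iii). ∎

### B.2 The Poisson Equation for Emphatic Traces

**Lemma 9.** *Consider prediction under Assumption 4.1, or control under Assumptions 5.1 and 5.2. For all $n\le\infty$ and $1\le R<\infty$, Assumption A.2 holds with $h=h_n$ and*

$$
Z_t\doteq C_0(1+F_{t,n}+F_{t+1,n+1}),\qquad C_0\doteq\frac{7\tau^3(1+\ell_R)}{\gamma(1-\gamma)^2}.
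$$

*Moreover, the left side of (9) is zero.*

**Proof.** For $\|y\|\le1$, define $q_{-1}\doteq0$ and

$$
q_k(w;\xi,y)\doteq\bar\delta_w(\xi)\,y+\gamma\sum_{\xi'}P_{\pi_w}(\xi,\xi')\,q_{k-1}\big(w;\xi',\lambda y+(1-\lambda)x(\xi')\big).\tag{17}
$$

The recursion is a $\gamma$-contraction in the supremum norm over $(\xi,y)$. Its limit $q_\infty$ exists and satisfies (17) with $\infty-1=\infty$. Let $\phi_w(\xi)\doteq i(\xi)q_n(w;\xi,x(\xi))$. Unrolling (17) and comparing with (3) shows that $h_n(w)=\sum_\xi d_w(\xi)\phi_w(\xi)$. Define

$$
\nu_t(w)\doteq\sum_{j=1}^{\min\{n,t\}}Y_{t,j}\,q_{n-j}(w;\xi_t,y_{t,j})+(N_w\phi_w)(\xi_t).
$$

*The identity.* Let $w=w_t$. By (2) and (17), the conditional expectation of the sum in $\nu_{t+1}(w)$ is

$$
\sum_{j=0}^{\min\{n,t\}}Y_{t,j}\big(q_{n-j}(w;\xi_t,y_{t,j})-\bar\delta_w(\xi_t)y_{t,j}\big),
$$

where the term $j=n$, if present, is zero. This equals the sum in $\nu_t(w)$ plus $\phi_w(\xi_t)-\mathbb E_tG_t$. Next, $(I-P_{\mu_w})N_w=I-\mathbf 1d_w^\top$ gives

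$$
\mathbb E_t(N_w\phi_w)(\xi_{t+1})=(N_w\phi_w)(\xi_t)-\phi_w(\xi_t)+h_n(w).
$$

Adding the two yields $\mathbb E_t[G_t+\nu_{t+1}(w_t)]=h_n(w_t)+\nu_t(w_t)$.

*Size.* We have $|\bar\delta_w|\le1+2\|w\|$, so $\|q_k\|\le(1+2\|w\|)/(1-\gamma)$. Thus $\|\nu_t(w)\|\le3R(F_{t,n}+\tau)/(1-\gamma)$ on $B_R$. In control, $\|G_t\|\le3RF_{t,n}$. In prediction, $\|G_t\|\le3R\rho_tF_{t,n}\le3RF_{t+1,n+1}/\gamma$.

*Lipschitz continuity.* Let $w,w'\in B_R$ and $D\doteq D(w,w')$. Both transition matrices change by at most $D$ in $\|\cdot\|_\infty$. Let $\Gamma_k\doteq\sup_{\xi,y}\|q_k(w;\xi,y)-q_k(w';\xi,y)\|$. By (17),

$$
\Gamma_k\le2\|w-w'\|+D\|w\|+\gamma D\,\frac{1+2\|w\|}{1-\gamma}+\gamma\Gamma_{k-1}.\tag{18}
$$

Hence $\Gamma_k\le3(1+\ell_R)\|w-w'\|/(1-\gamma)^2$ for all $k\le\infty$. We also have

$$
\begin{aligned}
(d_{w'}-d_w)^\top&=d_{w'}^\top(P_{\mu_{w'}}-P_{\mu_w})N_w,\\
N_{w'}-N_w&=N_{w'}\big(P_{\mu_{w'}}-P_{\mu_w}-\mathbf 1(d_{w'}-d_w)^\top\big)N_w.
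\end{aligned}
$$

Since $N_w\mathbf 1=\mathbf 1$, we have $\tau\ge1$, and so

$$
\|d_{w'}-d_w\|_1\le\tau D,\qquad\|N_{w'}-N_w\|_\infty\le2\tau^3D.\tag{19}
$$

Write $N_w\phi_w-N_{w'}\phi_{w'}=(N_w-N_{w'})\phi_w+N_{w'}(\phi_w-\phi_{w'})$. The Lipschitz constant of $\nu_t$ is then at most

$$
\frac{3(1+\ell_R)(F_{t,n}+\tau)}{(1-\gamma)^2}+\frac{4\tau^3\ell_R}{1-\gamma}\le C_0(1+F_{t,n}).
$$

The same bounds hold at time $t+1$, and $F_{t+1,n}\le F_{t+1,n+1}$. Finally, each $Z_t$ is bounded because the ratios are. ∎

### B.3 Proofs of Theorems 2, 3(i), and 7

In control, $\mathbb E_t(\gamma\rho_t)^p\le\omega_p$ whatever the value of $w_t$. Thus $\mathbb EY_{t,j}^p\le\omega_p^j$, and Lemma 1(i) holds with the redefined $\sigma_{p,n}$. In both settings, therefore,

$$
\mathbb EZ_t^p\le(3C_0\sigma_{p,n})^p\quad\text{for all }t.\tag{20}
$$

This bound holds regardless of whether or when the weights are projected.

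*Finite sample bounds with projection.* Assumption A.1 holds with $\epsilon=\epsilon_n$ in Theorem 2(i), by (5). It holds with $\epsilon=0$ in Theorem 2(iii) and in Theorem 7(i). Lemma 9, (20), and (10) now give (6) in each case.

*Finite sample bounds without projection.* Here the inequality in Assumption A.1 holds on all of $\mathbb R^K$ with $\epsilon=0$, and hence with every $\epsilon\ge0$. Let $\tilde w_t$ be the iterates projected onto $B_{R_0}$, generated from the same random numbers as $w_t$. The two processes agree until the projection first acts. In particular, they agree forever on $\mathcal E$.

Outside $\mathcal E$, some $\tilde w_t$ has norm $R_0$, and then

$$
\|\tilde w_t-w_*\|-\|w_0-w_*\|\ge R_0/2.
$$

Apply (11) to $\tilde w_t$ with $\epsilon=\|w_0-w_*\|$, $\theta=0$, and $M=(R_0/2)^p$. Since $V_0=0$, the factor $R_0^p$ cancels:

$$
\Pr(\mathcal E^c)\le4C\sum_t\alpha_t^p\,\mathbb EZ_t^p.\tag{21}
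$$

With (20), this proves (7). The moment bound follows from $\|w_t-w_*\|\mathbf 1_{\mathcal E}\le\|\tilde w_t-w_*\|$ and the projected case. This completes Theorem 2 and Theorem 7(i)–(ii).

*Almost sure rates.* Let $\sigma_{p,n}<\infty$ and $\beta>1/p$. The learning rates satisfy Assumption 4.2 from some deterministic time $t_1$ on.

Suppose first that $R<\infty$. Every $\theta\in(0,p-1/\beta)$ satisfies $\theta\le p-1$ and $\sum_t\alpha_t^{p-\theta}<\infty$. Apply (11) from time $t_1$ with $\epsilon=0$, and let $M\to\infty$. This gives $\|w_t-w_*\|=O(t^{-\beta\theta/p})$ almost surely. Letting $\theta$ increase to $p-1/\beta$ along a sequence yields

$$
\limsup_{t\to\infty}\frac{\ln\|w_t-w_*\|}{\ln t}\le\frac1p-\beta\quad\text{almost surely}.\tag{22}
$$

Now let $R=\infty$ and $\ell_\infty<\infty$. Use $\ell_\infty$ in the definition of $C_0$, so that one constant serves all radii. For $m\ge t_1$, let $w^{(m)}$ follow $w$ up to time $m$ and afterwards be projected onto the ball of radius $\max\{1,2\|w_*\|+2\|w_m-w_*\|\}$.

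There are finitely many histories up to time $m$, and on each of them this radius is a constant. Conditioning on the history shows that $w^{(m)}$ satisfies (22). Applying (21) conditionally and averaging with (20) gives

$$
\Pr\big(w_t^{(m)}\ne w_t\text{ for some }t\big)\le4C(3C_0\sigma_{p,n})^p\sum_{t\ge m}\alpha_t^p.
$$

The right side tends to 0 as $m\to\infty$, so $w$ itself satisfies (22). This proves Theorem 7(iii). In prediction $\ell_\infty=0$, and letting $p$ increase to $\min\{p_*,2\}$ along a sequence proves Theorem 3(i).

*The algorithms of Zhang and Whiteson.* Let $n<\infty$ and consider either algorithm with a finite projection radius. It samples actions as in Section 2.2. Its update $G_t'$ differs from $G_t$, computed along the same trajectory, only in that each ratio $\rho_k$ with $t-n\le k<t$ is evaluated at $w_{k+1}$ or $w_t$ instead of $w_k$.

By Assumptions 5.1 and 5.2, the ratios are bounded and Lipschitz in the weights. Hence $G_t'$ is uniformly bounded. For $t-n\le k\le t$ we have $\alpha_k\le(1+\kappa\alpha_0)^n\alpha_t$, so the weights in this window are within $O(\alpha_t)$ of one another. Thus $\|G_t'-G_t\|=O(\alpha_t)$.

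The identity in Lemma 9 uses only (2), so it holds along this trajectory. Assumption A.2 therefore holds for $G_t'$ with $Z_t$ equal to a large constant. The two finite sample arguments above now apply and prove Theorem 7(iv). ∎

### B.4 Proof of Theorem 3(ii)

Fix $p>p_*$, so that $\operatorname{spr}(Q_p)>1$. Below, $c$ denotes positive constants that do not depend on time.

*A loop that amplifies the trace.* By Perron–Frobenius theory, every nonnegative matrix $Q$ satisfies $\limsup_m(\operatorname{tr}Q^m)^{1/m}=\operatorname{spr}(Q)$. Hence there are a state $s$ and an $m\ge1$ with

$$
Q_p^m(s,s)>(m+1)^{|\mathcal S||\mathcal A|}.
$$

The product $\gamma^m\rho_0\cdots\rho_{m-1}$ depends only on the visit counts of the state-action pairs, so it takes at most $(m+1)^{|\mathcal S||\mathcal A|}$ values. By (16), one of these values $z$ satisfies

$$
z^p\upsilon>1,\qquad\text{where }\upsilon\doteq\Pr\big(\gamma^m\rho_0\cdots\rho_{m-1}=z,\ S_m=s\,\big|\,S_0=s\big).
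$$

Call this event a *loop*. Since $\upsilon\le1$, we have $z>1$ and $b\doteq\ln(1/\upsilon)/(p\ln z)<1$.

*Long runs of loops occur.* For a large integer $N$, let $k\doteq\lceil N\ln2/(p\ln z)\rceil$. Then $z^k\ge2^{N/p}$ and $\upsilon^k\ge\upsilon2^{-bN}$. The time interval $[2^N,2^{N+1})$ contains at least $c2^N/N$ disjoint blocks of length $mk+2|\mathcal S|$. Call a block *successful* if, from its start, the trajectory does the following:

1. It follows a fixed shortest path to $s$ that is possible under $\mu$.
2. It performs $k$ consecutive loops.
3. It follows a fixed shortest path that is possible under $\pi$ and ends with a transition as in Assumption 4.3(b).

Given the past, each block succeeds with probability at least $c2^{-bN}$. The probability that all blocks fail is at most $\exp(-c2^{(1-b)N}/N)$, which is summable in $N$. By the Borel–Cantelli lemma, almost surely every sufficiently large $N$ has a successful block.

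*Each run moves the weights.* Let $t$ be the time of the final transition in a successful block. The contribution to the trace that started at the beginning of the loops gives $\rho_tF_{t,\infty}\ge cz^k\ge ct^{1/p}$. Assumption 4.3(a) gives $\|e_{t,\infty}\|\ge cF_{t,\infty}$. Also, $|\delta_t(w_*)|$ equals a fixed number $\delta_*>0$.

If $\|w_t-w_*\|\le\delta_*/4$, then $|\delta_t(w_t)|\ge\delta_*/2$, and so $\|w_{t+1}-w_t\|\ge c\alpha_tt^{1/p}$. In either case,

$$
\max\{\|w_t-w_*\|,\|w_{t+1}-w_*\|\}\ge c\min\{1,t^{1/p-\beta}\}.
$$

Almost surely, this holds for infinitely many $t$. If $\beta>1/p_*$, letting $p$ decrease to $p_*$ along a sequence gives the reverse of (8). If $\beta<1/p_*$, choosing $p\in(p_*,1/\beta)$ gives $\limsup_t\|w_t-w_*\|>0$. ∎

### B.5 Proof of Theorem 4

Write $\rho\doteq\rho_{\max}$.

*Upper bound.* Since $\gamma^2\rho>1$, Lemma 1(iii) gives $\sigma_{2,n}^2\le C(\gamma^2\rho)^n$. The learning rates satisfy Assumption 4.2 with $\kappa=\eta$. Theorem 2(i) with $p=2$ yields

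$$
\mathbb E\|w_T-w_*\|^2\le2\,\mathbb E(\|w_T-w_*\|-\epsilon_n)_+^2+2\epsilon_n^2\le C\Big(\frac1T+\frac{\gamma^{2n}\rho^n}T+\gamma^{2n}\Big).
$$

Our choice of $n$ gives $\rho^n\le\rho T$ and $\gamma^{2n}\le T^{-2\zeta}$. Since $2\zeta<1$, the bound follows.

*Lower bound.* Let $H\doteq\lceil\ln(2T)/\ln\rho\rceil$, $\mathcal S\doteq\{0,\dots,H\}$, and $S_0\doteq0$. The action `advance` moves $s$ to $\min\{s+1,H\}$, and the action `reset` moves it to 0. The target policy always advances. The behavior policy advances with probability $1/\rho$. Let $K=1$ and $x=i=1$, and consider the two reward functions

$$
r^\pm(s,a)\doteq\pm(1-\gamma)\mathbf 1\{s=H\}.
$$

Their value functions under $\pi$ are $v^\pm(s)=\pm\gamma^{H-s}$. By (3), $h_\infty(w)=d^\top v^\pm-w$ for every $\lambda$. Thus $\bar A_\infty=-1$, and the fixed points are $\pm a$ for some $a\in[\gamma^H,1]$.

The behavior chain is ergodic and resets with probability $1-1/\rho$ at each step. Hence $\|P_\mu^k-\mathbf 1d^\top\|_\infty\le2\rho^{-k}$. Since $N_w=\mathbf 1d^\top+\sum_{k\ge0}(P_\mu^k-\mathbf 1d^\top)$, we get $\tau\le1+2\rho/(\rho-1)$. Both problems therefore belong to $\mathcal M$.

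The event $S_t=H$ requires the last $H$ actions to be `advance`. The probability that this happens for some $t<T$ is at most $T\rho^{-H}\le1/2$. On the complementary event, the data have the same law under both rewards. Since $\frac12(\hat w-a)^2+\frac12(\hat w+a)^2\ge a^2$, the average of the two risks is at least

$$
\frac{a^2}2\ge\frac{\gamma^{2H}}2\ge\frac{\gamma^2}2(2T)^{-2\zeta}.\qquad∎
$$

### B.6 Proof of Corollary 5

Let $a_1,a_2,a_3$ be the distances of the three outputs from $w_*$. Theorem 2(i) holds for every initial state. The expectation of $a_j^p$ given the earlier segments is therefore at most a deterministic $B=O(T^{-(p-1)})$. It follows that $\mathbb E[a_j^pa_k^p]\le B^2$ for $j\ne k$.

Let $a$ be the second smallest of the three distances. The median of three numbers lies between any two of them. Applying this in each coordinate to the two outputs closest to $w_*$ gives $\|\hat w-w_*\|^2\le2a^2$. Since $a^{2p}\le\sum_{j<k}a_j^pa_k^p$, Jensen's inequality yields $\mathbb E\|\hat w-w_*\|^2\le2(3B^2)^{1/p}$. ∎

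### B.7 Proof of Lemma 6

In this proof, take the supremum defining $\tau$ over all of $\Lambda_M$. Write $h_n(w)=\bar A_n(w)w+\bar b_n(w)$, where the coefficients are those of the fixed policies $(\mu_w,\pi_w)$.

The negative definiteness result quoted in Section 4 applies to the state-action chain of every pair in $\Lambda_M\times\Lambda_\Pi$. By compactness, there is an $\eta>0$ with $u^\top\bar A_\infty u\le-3\eta\|u\|^2$ for all these pairs. By (3), $\|\bar A_n-\bar A_\infty\|\le2\gamma^{n+1}/(1-\gamma)$, which is at most $\eta$ for all $n\ge n_0$ if $n_0$ is large enough. For such $n$,

$$
u^\top\bar A_n(w)u\le-2\eta\|u\|^2,\qquad\|\bar b_n(w)\|\le1/(1-\gamma).
$$

The continuous map $w\mapsto-\bar A_n(w)^{-1}\bar b_n(w)$ thus takes values in the ball of radius $R_1\doteq1/(2\eta(1-\gamma))$. By Brouwer's theorem, it has a fixed point $w_*$ there, and $h_n(w_*)=0$.

Now repeat (18) with the weights in $\bar\delta$ held at $w_*$ and only the policies changing, which removes the term $2\|w-w'\|$. Together with (19), this gives

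$$
\|\bar A_n(w)w_*+\bar b_n(w)-h_n(w_*)\|\le C_2D(w,w_*),\qquad C_2\doteq\frac{2\tau(1+2R_1)}{(1-\gamma)^2}.
$$

With $u\doteq w-w_*$, we obtain

$$
\langle u,h_n(w)\rangle=u^\top\bar A_n(w)u+\langle u,\bar A_n(w)w_*+\bar b_n(w)\rangle\le-(2\eta-C_2L)\|u\|^2.
$$

The claim follows with $L_0\doteq\eta/C_2$. ∎
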